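# Degree Barriers for Linear Time-Invariant Bearing-Based Formation Maneuvering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which polynomial maneuvers of the centroid and scale a formation in $\mathbb R^d$ can track when each follower designs its controller from its own desired bearings. The controllers are linear, time-invariant, of any finite order, and free of algebraic loops. They must give internal stability and zero asymptotic position error on every infinitesimally bearing rigid formation with at least two leaders. The proportional-integral (PI) law of Zhao and Zelazo tracks degree one without communication. We prove that no communication-free law of this kind tracks degree two, even on one fixed graph with $4d-2$ agents that is known to all of them. We then let each follower broadcast $q$ real signals and require one design rule for all followers and all graphs. The degree is then at most $1+2q/d$, and a cascade of PI laws attains this bound whenever $d$ divides $q$.

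## I. Introduction

A formation specified by the bearings between neighbors can translate and change size without violating its specification. Zhao and Zelazo [1] used this freedom to steer the centroid and scale through two or more leaders. Their followers run a PI law that tracks leaders of constant velocity with zero asymptotic error. The law needs no communication, and any positive gains work for every infinitesimally bearing rigid formation. This paper asks whether a linear time-invariant law can track accelerating leaders with equally little information.

The extensions in [2] each give up something. The law of [2, Thm. 5] tracks constant accelerations, but its integral gain is limited by an eigenvalue that depends on all the desired bearings. The law of [2, Thm. 4] tracks time-varying velocities, but each follower needs the simultaneous accelerations of its neighbors, which creates a network-wide algebraic loop. Other designs, such as [3], are nonlinear.

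The closest negative results concern vehicle strings and consensus, where loops with three or more integrators lose stability in large networks [4]–[6]. Those results prescribe the form of the feedback and let the network grow while the gains stay fixed. They do not exclude other linear architectures or gains tuned to the graph. Indeed, the serial consensus of Hansson and Tegling [7] is stable at every order and network size, at the price of further exchanges between neighbors.

We prove two bounds for internally stable, finite-dimensional, linear time-invariant laws without algebraic loops.

* **Without communication, the PI law has the highest possible degree (Theorem 1).** This holds even if the followers know the graph and choose different controllers as arbitrary functions of their own desired bearings. In the plane, six agents suffice to show it. The obstruction comes from the scale: an accelerating translation can be tracked with gains tuned to the graph alone (Proposition 1).
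* **Each broadcast vector in $\mathbb R^d$ adds exactly two degrees (Theorems 2 and 3).** Here one design rule must serve all followers, all graphs, and any number of leaders.

The construction in Theorem 2 is the cascade idea of [7], [8] with PI stages. The main contributions are the two impossibility results. They resemble the order barriers for A-stable numerical methods [9].

## II. Notations and Preliminaries

### A. Notations

Throughout, $d\ge2$ and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. For a unit vector $g$, let $P_g=I_d-gg^T$. The Laplace variable is $s$, and $O(s^k)$ refers to $s\to0$. A polynomial or matrix is *Hurwitz* if its roots or eigenvalues have negative real parts.

### B. Preliminaries on Bearing Rigidity

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ vertices, with neighbor sets $\mathcal N_i$. Its vertices are divided into leaders and followers, indicated by the subscripts $\ell$ and $f$. A formation $\mathcal G(r)$ places the vertices at distinct points $r_i\in\mathbb R^d$. Its bearings are $g_{ij}^*=(r_j-r_i)/\|r_j-r_i\|$.

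A vector $x\in\mathbb R^{dn}$ *preserves* the edge $(i,j)$ if $P_{g_{ij}^*}(x_j-x_i)=0$. The *trivial motions* $x_i=c+\sigma r_i$ preserve all edges. The formation is *infinitesimally bearing rigid* if no other vector does [10]. A *flex* is a vector that preserves all edges and vanishes on the leaders. The bearing Laplacian is defined by
$$(\mathcal Lx)_i=\sum_{j\in\mathcal N_i}P_{g_{ij}^*}(x_i-x_j),$$
and $\mathcal L_{ff}$ is its follower block.

**Lemma 1.**

(a) *An infinitesimally bearing rigid formation with at least two leaders has $\mathcal L_{ff}\succ0$.*

(b) *Infinitesimal bearing rigidity persists under small changes of $r$.*

(c) *Suppose the leaders are pairwise adjacent, and either number two or are not collinear. If the only flex is zero, the formation is infinitesimally bearing rigid.*

*Proof.* Part (a) is [1, Lemma 2]. For (b), rigidity says that $\mathcal L$ has its largest possible rank, $dn-d-1$. For (c), let $x$ preserve all edges, so that $x_j-x_i=\sigma_{ij}(r_j-r_i)$ for any two leaders. The three factors of a nondegenerate triangle are equal. In a noncollinear complete graph, any two edges are linked by a chain of such triangles. Hence $x$ agrees with a trivial motion on the leaders, and the difference is a flex. ∎

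### C. Preliminaries on Stable Polynomials

**Lemma 2.** *Let $\chi(s)=\sum_k\chi_ks^k$ be real, monic and Hurwitz. Then $\chi_0>0$, all $\chi_k\ge0$, and every root satisfies*
$$|s|^{-2}\le(\chi_1/\chi_0)^2+2\chi_2/\chi_0 .$$

*Proof.* The signs follow by factoring $\chi$ over the reals. Write $\chi/\chi_0=\prod_j(1+a_js)$, where $\operatorname{Re}a_j>0$. Then $\sum a_j=\chi_1/\chi_0$ and $\sum a_j^2=(\chi_1/\chi_0)^2-2\chi_2/\chi_0$. The claim follows from
$$\sum|a_j|^2=2\sum(\operatorname{Re}a_j)^2-\sum a_j^2\le2\Big(\sum a_j\Big)^2-\sum a_j^2 .\qquad∎$$

The next lemma is a form of the multiplicity lemma for hyperbolic polynomials [11, Sec. 8.7]. We include the usual Newton polygon proof.

**Lemma 3.** *Let $F(s,\theta)$ be entire and nonzero whenever $\operatorname{Re}s>0$ and $\theta\in\mathbb R$. If $F(s,0)$ has a zero of exact order $K$ at $s=0$, then $F(0,\theta)$ vanishes to order at least $K$ at $\theta=0$.*

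*Proof.* Write $F=\sum c_{jk}s^j\theta^k$. If the claim fails, then
$$\gamma=\min\{k/(K-j):\ j<K,\ c_{jk}\ne0\}$$
lies in $(0,1)$. As $\epsilon\downarrow0$, the functions $\epsilon^{-\gamma K}F(\epsilon^\gamma\zeta,\pm\epsilon)$ converge locally uniformly to
$$Q_\pm(\zeta)=\sum_{\gamma j+k=\gamma K}c_{jk}(\pm1)^k\zeta^j .$$
These polynomials have at least two monomials, and hence a nonzero root. By Hurwitz's theorem they have no root with positive real part.

However, $Q_\mp(e^{\mathrm i\pi\gamma}\zeta)=e^{\mathrm i\pi\gamma K}Q_\pm(\zeta)$. The union of their root sets is therefore invariant under rotation by $\pi\gamma\in(0,\pi)$. Repeated rotation carries a nonzero root into the open right half-plane, a contradiction. ∎

## III. Problem Statement of Polynomial Maneuver Tracking

Call a formation *admissible* if it satisfies the assumption of [1]: it is infinitesimally bearing rigid and has at least two leaders. A *maneuver of degree $m$* is a target motion
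$$p_i^*(t)=c(t)+\sigma(t)r_i,$$
where $c$ and $\sigma$ are polynomials of degree at most $m$ and $\sigma(t)>0$ for $t\ge0$. The leaders follow the target exactly.

Follower $i$ presents to its neighbors the vector $y_i=(p_i,w_i)\in\mathbb R^{d+q}$, where $p_i$ is its position and $w_i$ consists of $q$ broadcast signals. For a leader, $y_j=(p_j,0)$. A follower and its controller together obey
$$\dot\eta_i=A_i\eta_i+\sum_{j\in\mathcal N_i}B_{ij}y_j,\qquad y_i=C_i\eta_i+\sum_{j\in\mathcal N_i}H_{ij}y_j. \tag{1}$$
The matrices are real and constant, and the state $\eta_i$ has any finite dimension. Each $H_{ij}$ is strictly lower triangular, and its first $d$ rows are zero. Thus signals may be relayed instantly, but there is no algebraic loop. For $q=0$ we have $H_{ij}=0$. The model includes single integrators with any proper linear feedback of relative positions, and it also permits absolute measurements.

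**Definition 1 (Tracking Degree).** Law (1) *tracks degree $m$* on $\mathcal G(r)$ if its closed-loop matrix is Hurwitz and $p_f(t)-p_f^*(t)\to0$ for every maneuver of degree $m$.

**Definition 2 (Local and Uniform Laws).** A law is *local* if, for each graph and leader set, the state dimension and matrices of follower $i$ are functions of $i$ and $(g_{ij}^*)_{j\in\mathcal N_i}$. No continuity or measurability is assumed. A local law is *uniform* if one function serves all followers in all graphs. That function receives only the follower's desired bearings, each marked as pointing to a leader or a follower, and ignores the order in which they are listed.

**Problem 1.** Given $d$ and $q$, find the largest degree that a local or a uniform law can track on all admissible formations.

The PI law of [1] is uniform, has $q=0$, and tracks degree one. To study higher degrees, let $G(s)$ be the closed-loop transfer matrix from $p_\ell$ to $p_f$.

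**Lemma 4.** *A Hurwitz closed loop tracks degree $m$ if and only if*
$$G(s)x_\ell=x_f+O(s^{m+1})\quad\text{for every trivial motion }x. \tag{2}$$

*Proof.* The response to a polynomial input approaches the polynomial obtained by applying the Taylor series $G(\mathrm d/\mathrm dt)$ to that input. This proves sufficiency. For necessity, use the maneuvers $(1+t^m)(c+r_i)$ with constant $c$. A power series in $\mathrm d/\mathrm dt$ annihilates $1+t^m$ only if its first $m+1$ coefficients vanish, and the vectors $(c+r_i)_{i\in\mathcal V}$ span the trivial motions. ∎

The degree therefore also governs bounded maneuvers. It is at least $m$ exactly when sinusoidal variations of the centroid and scale at a low frequency $\omega$ leave a steady position error $O(\omega^{m+1})$.

## IV. The Barrier Without Communication

We first construct formations whose rigidity depends on the sum of four parameters, each known to only one follower. We then show that tracking degree two forces a form of the characteristic polynomial that cannot be Hurwitz for all of them.

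### A. A Formation with Four Private Parameters

In the plane of $e_1,e_2$, place four followers, the *corners*, at
$$r_1=(3,4),\quad r_2=(-3,4),\quad r_3=(-3,-4),\quad r_4=(3,-4).$$
Join corner $i$ to corner $i+1$ (mod 4) by a path called *side $i$*. Its interior vertices are followers at $(r_i+r_{i+1})/2+e_j$, in the order $j=3,\dots,d$. For $d=2$ a side is a single edge. The $d-1$ edge directions of a side form a basis of $e_2^\perp$ for sides 1 and 3, and of $e_1^\perp$ for sides 2 and 4.

Add two adjacent leaders in the same plane. Join the first to corners 1 and 3, and the second to corners 2 and 4. We call these four edges *legs*. The resulting graph $\mathcal G_d$ has $4d-2$ vertices, and $\mathcal G_2=K_{3,3}$.

Position the leaders by prescribing the slopes of the legs:
$$\mu_1=-2e^{\theta_1},\quad\mu_2=2e^{-\theta_2},\quad\mu_3=\tfrac12e^{\theta_3},\quad\mu_4=-\tfrac12e^{-\theta_4}.$$
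Each $\theta_i$ ranges over a small open interval $J$ symmetric about zero, so the leaders stay near $(5,0)$ and $(-5,0)$. The bearings of corner $i$ depend only on $\theta_i$, and those of the other followers are constant. Put $\tau=\theta_1+\theta_2+\theta_3+\theta_4$.

A flex moves corner $i$ by $\rho_i(e_1+\mu_ie_2)$ for some $\rho_i$. Each side imposes one condition on its ends and then determines the motion of its interior. The conditions are
$$\mu_1\rho_1=\mu_2\rho_2,\quad\rho_2=\rho_3,\quad\mu_3\rho_3=\mu_4\rho_4,\quad\rho_4=\rho_1 .$$
A nonzero flex exists exactly when $\mu_1\mu_3=\mu_2\mu_4$. By Lemma 1(c), the formation is admissible exactly when $\tau\ne0$. For $d=2$, this is the classical degeneracy of $K_{3,3}$ on a conic [12].

For each edge with a follower end, choose a $(d-1)\times d$ matrix $N_{ij}=N_{ji}$ with kernel $\operatorname{span}\{g_{ij}^*\}$. Take it constant on the sides, and give it the rows $\mu_ie_1^T-e_2^T,e_3^T,\dots,e_d^T$ on leg $i$. Orient these $4d$ edges, and let $R$ map $x_f$ to the list of vectors $N_{ij}(x_i-x_j)$, with $x_\ell=0$.

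The matrix $R$ is square, of size $4d(d-1)$. Its determinant is affine in each $\mu_i$. By the calculation above, which also holds for complex slopes, it vanishes exactly with the irreducible polynomial $\mu_2\mu_4-\mu_1\mu_3$. Hence, for a constant $c_0\neq0$,
$$\det R=c_0(\mu_2\mu_4-\mu_1\mu_3)=c_0e^{-\theta_2-\theta_4}(e^\tau-1). \tag{3}$$

### B. The Characteristic Polynomial

In the rest of this section, $\equiv$ denotes equality modulo $s^3$.

**Lemma 5.** *Suppose a local law with $q=0$ tracks degree two on all admissible formations with graph $\mathcal G_d$. Then there are real polynomials $u_i(s;\theta_i)$ and $v_i(s;\theta_i)$, of degree at most two in $s$, such that for $\tau\neq0$ the closed-loop characteristic polynomial satisfies*
$$\chi(s;\theta)\equiv(e^\tau-1)\,\kappa(s;\theta),\qquad\kappa=\prod_{i=1}^4u_i-\prod_{i=1}^4v_i. \tag{4}$$

*Proof.* For each follower, choose polynomial matrices $D_i,Q_i$, depending only on its own matrices, with
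$$C_i(sI-A_i)^{-1}=D_i^{-1}Q_i,\qquad\det D_i=\det(sI-A_i).$$
To obtain them, take a left coprime fraction. The determinant of its denominator divides $\det(sI-A_i)$ [13, Ch. 6], and we multiply the first row of both factors by the quotient.

Put $F_{ij}=Q_iB_{ij}$. In the Laplace domain, the follower obeys $D_ip_i=\sum_jF_{ij}p_j$. Let $T(s)$ be the matrix indexed by the followers with diagonal blocks $D_i$ and off-diagonal blocks $-F_{ij}$. The identity $\det(I-XY)=\det(I-YX)$ gives $\chi=\det T$.

By (2), $D_ix_i\equiv\sum_jF_{ij}x_j$ for every trivial motion. Thus
$$D_i\equiv\sum_{j\in\mathcal N_i}F_{ij},\qquad\sum_{j\in\mathcal N_i}F_{ij}(r_j-r_i)\equiv0 .$$
Now move a single neighbor $j$ slightly in the direction $g_{ij}^*$. The formation remains admissible by Lemma 1(b), and the controller of follower $i$ does not change. Subtracting the second identity for the two formations gives $F_{ij}g_{ij}^*\equiv0$. So $F_{ij}$ factors through $N_{ij}$ modulo $s^3$, and
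$$T\equiv W(s)R .$$
Here $W$ has $d$ rows per follower and $d-1$ columns per edge. A follower's rows depend only on its own bearings and vanish outside the columns of its own edges.

Consider a nonzero term in the permutation expansion of $\det W$. The columns of leg $i$ must be matched to rows of corner $i$, which leaves one row of that corner. A side has $(d-1)^2$ columns. Its interior followers use $d(d-2)$ of them, which leaves one column.

The remaining four rows and columns match each corner to an incident side. Either every corner $i$ takes side $i$, or every corner $i$ takes side $i-1$. In each case the terms sum, up to a fixed sign, to a product of four determinants. Each of these involves one corner, its leg and one side, so it depends on only one $\theta_i$. Multiplying by (3) and absorbing $c_0e^{-\theta_2-\theta_4}$ into the factors proves (4). ∎

### C. Impossibility of Degree Two

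**Theorem 1 (Barrier Without Communication).** *For every $d\ge2$, no local law (1) with $q=0$ tracks degree two on all admissible formations with graph $\mathcal G_d$ and its two leaders.*

*Proof.* Suppose such a law exists. By Lemmas 2 and 5, the first three coefficients of $\kappa$ satisfy
$$\tau\kappa_0>0,\qquad\tau\kappa_1\ge0,\qquad\tau\kappa_2\ge0\qquad(\tau\ne0). \tag{5}$$
The factors in (4) may depend irregularly on the parameters. Steps 1–3 extract the regularity we need from (5).

*Step 1: no factor vanishes at $s=0$.* Suppose, for instance, that $u_1(0;\theta_1)=0$, and fix $\theta_4=-\theta_1$. Then $\kappa_0$ is a function of $\theta_2$ times a function of $\theta_3$. For small $\epsilon>0$, the product of its values on $\{-2\epsilon,2\epsilon\}\times\{\epsilon,3\epsilon\}$ is therefore a square. By (5), three of these values are positive and one is negative, a contradiction. The other cases are symmetric.

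We may thus define $\phi_i(\theta_i)$ as the Taylor polynomial of degree two of $\log|u_i/v_i|$ at $s=0$.

*Step 2: bounds on dense sets.* Let $S_i^M$ be the set of $\theta_i\in J$ for which the following are at most $M$ in modulus: the state dimension of corner $i$, the coefficients of $u_i$ and $v_i$, and the reciprocals of $u_i(0)$ and $v_i(0)$. These sets increase to $J$ as the integer $M$ grows. By the Baire category theorem,
$$O_i=\bigcup_M\operatorname{int}\overline{S_i^M}$$
is open and dense in $J$.

Choose $\theta_1^0=-\theta_2^0\in O_1\cap(-O_2)$ and $\theta_3^0=-\theta_4^0\in O_3\cap(-O_4)$. Move the origin of the parameters to $\theta^0$, which does not change $\tau$. After shrinking $J$, there is one $M$ for which every $S_i=S_i^M\cap J$ is dense in $J$.

*Step 3: each $\phi_i$ is affine near zero.* For each $\alpha\in J$, choose $\alpha_k\in S_2$ strictly decreasing to $\alpha$, along which $(u_2,v_2)$ converges. For each $\beta\in J$, choose $\beta_l\in S_3$ strictly increasing to $\beta$, along which $(u_3,v_3)$ converges. Let $\bar\phi_2(\alpha)$ and $\bar\phi_3(\beta)$ be the corresponding limits of $\phi_2$ and $\phi_3$. Both functions are bounded.

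Suppose $\theta_1+\alpha+\beta+\theta_4=0$. At the points $(\theta_1,\alpha_k,\beta_l,\theta_4)$, the polynomial $\kappa$ has a joint limit as $k,l\to\infty$. For fixed $k$, we have $\tau>0$ for large $l$. For fixed $l$, we have $\tau<0$ for large $k$. By (5), the joint limit is zero modulo $s^3$. Hence
$$\phi_1(\theta_1)+\bar\phi_2(\alpha)+\bar\phi_3(\beta)+\phi_4(\theta_4)=0. \tag{6}$$

Set $\theta_4=0$ and $f(\alpha)=\phi_1(-\alpha)-\phi_1(0)$. Equation (6) shows that $f$ is bounded and that $f(\alpha+\beta)=f(\alpha)+f(\beta)$ near zero. A bounded local solution of Cauchy's equation is linear, so $\phi_1$ is affine near zero. By symmetry, so is every $\phi_i$.

Shrink $J$ again. Now $\bar\phi_2=\phi_2$ and $\bar\phi_3=\phi_3$ by continuity. By (6), the affine function $\sum_i\phi_i(\theta_i)$ vanishes when $\tau=0$. Therefore, for a fixed polynomial $\lambda$,
$$\sum_i\phi_i(\theta_i)=\tau\lambda(s). \tag{7}$$

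*Step 4: contradiction.* Choose small $\theta_1\in S_1$ and $\theta_4\in S_4$, and take $\alpha=-\theta_1-\theta_4$ and $\beta=0$ in Step 3. This gives a sequence in $S_1\times\dots\times S_4$ along which $0<\tau\to0$ and $\kappa_0\to0$. Hence $\prod_iu_i(0)/v_i(0)\to1$, and this ratio is eventually positive. Equations (4) and (7) then give
$$\chi\equiv(e^\tau-1)\big(e^{\tau\lambda(s)}-1\big)\prod_iv_i .$$
Since $\chi_0\ne0$, we have $\lambda(0)\neq0$. The bounds of Step 2 now show that $\chi_0,\chi_1,\chi_2=O(\tau^2)$, while $\chi_0$ is at least a positive constant times $\tau^2$.

By Lemma 2, all roots of $\chi$ stay a fixed distance from zero. Since $\chi$ is monic and has bounded degree, $\chi_0$ stays away from zero too. This contradicts $\chi_0=O(\tau^2)$. ∎

The formations used in this proof are well separated, but they are close to losing rigidity in a way that no follower can detect. A known lower bound on $\lambda_{\min}(\mathcal L_{ff})$ would exclude them. Theorem 1 shows that the dependence on such global information in [2, Thm. 5] cannot be removed by any local linear time-invariant redesign of the form (1) with $q=0$.

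### D. Centroid Versus Scale

Theorem 1 depends on letting the scale accelerate. Let $L$ be the ordinary Laplacian of $\mathcal G$. Its follower block $L_{ff}$ is positive definite because $\mathcal G$ is connected, and it does not depend on the bearings.

**Proposition 1 (Accelerating Translation).** *Let $k_D,k_P>0$ and $0<k_I<k_Dk_P\lambda_{\min}(L_{ff})$. On every admissible formation with graph $\mathcal G$, the local law*
$$\dot p_i=-k_D\sum_{j\in\mathcal N_i}(p_i-p_j)-\xi_i,\quad\dot\xi_i=k_P(\mathcal Lp)_i+\zeta_i,\quad\dot\zeta_i=k_I(\mathcal Lp)_i$$
*has a Hurwitz closed loop and tracks all maneuvers with $\deg c\le2$ and $\deg\sigma\le1$.*

*Proof.* All agents of such a target have the same constant acceleration. Therefore $\delta=p_f-p_f^*$ satisfies
$$\dddot\delta+k_D(L_{ff}\otimes I_d)\ddot\delta+k_P\mathcal L_{ff}\dot\delta+k_I\mathcal L_{ff}\delta=0 .$$
At a closed-loop eigenvalue $s$, the associated matrix polynomial has a unit null vector. Taking the inner product with that vector gives $s^3+k_D\alpha s^2+k_P\beta s+k_I\beta=0$, where $\alpha\ge\lambda_{\min}(L_{ff})$ and $\beta>0$. This cubic is Hurwitz because $k_Dk_P\alpha>k_I$. ∎

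## V. The Barrier With Communication

### A. A Cascade of PI Control Laws

Let each follower broadcast $k\ge0$ vectors $w_i^1,\dots,w_i^k\in\mathbb R^d$. Set $w_i^{k+1}=0$, and set all $w_j^l=0$ for leaders. For $l=1,\dots,k+1$, define
$$\dot\xi_i^l=\sum_{j\in\mathcal N_i}P_{g_{ij}^*}(p_i-p_j+w_i^l-w_j^l),\qquad a_i^l=-k_P\dot\xi_i^l-k_I\xi_i^l,$$
and apply
$$\dot p_i=\sum_{l=1}^{k+1}a_i^l,\qquad\dot w_i^l=-\sum_{l'>l}a_i^{l'}. \tag{8}$$
This is a uniform law of the form (1), with $q=kd$, that measures only relative positions. For $k=0$ it is the law of [1].

**Theorem 2 (Cascade).** *For all $k_P,k_I>0$, law (8) tracks degree $2k+1$ on every admissible formation.*

*Proof.* Put $\hat p^l=p_f+w^l$, so that the derivative of $\hat p^l$ is $a^1+\dots+a^l$. In the coordinates $(\hat p^l,\xi^l)$, the closed-loop matrix is block triangular with diagonal blocks
$$\begin{bmatrix}-k_P\mathcal L_{ff}&-k_II\\ \mathcal L_{ff}&0\end{bmatrix}.$$
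Its eigenvalues are the roots of $s^2+k_P\beta s+k_I\beta$, where $\beta>0$ is an eigenvalue of $\mathcal L_{ff}$. So it is Hurwitz.

Let $\delta^l=\hat p^l-p_f^*$ and $\delta^0=-p_f^*$. Since $\mathcal Lp^*=0$, we have $\dot\xi^l=\mathcal L_{ff}\delta^l$, and hence
$$\ddot\delta^l+k_P\mathcal L_{ff}\dot\delta^l+k_I\mathcal L_{ff}\delta^l=\ddot\delta^{l-1}.$$
Each stage has transfer matrix $O(s^2)$. The transfer matrix from $p_f^*$ to $\delta^{k+1}=p_f-p_f^*$ is therefore $O(s^{2k+2})$, and Lemma 4 applies. ∎

### B. A Ring That Reverses Displacements

To show that (8) is optimal, we build rings in which the followers' bearings repeat exactly although all positions are distinct. The use of identical local views goes back to Angluin [14], and Fourier analysis of periodic networks is standard [15].

Start with the closed polygon whose $3d$ edge vectors are
$$e_1,\dots,e_d,\quad e_1,\dots,e_d,\quad-2e_1,\dots,-2e_d .$$
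Traverse it $N$ times, where $N\ge3$ is odd, and call each traversal a *lap*. Put a follower, called a *hinge*, at each of the $3dN$ vertices. For each edge from hinge $h$ to hinge $h'$, parallel to $e_j$, add the following, with basis indices taken modulo $d$:

* a follower, the *apex*, adjacent to $h$ and $h'$ and placed at $\frac12(r_h+r_{h'})+\frac1{10}\|r_{h'}-r_h\|e_{j+1}$;
* a path, the *tether*, from the apex to a new leader, with edge directions $e_{j+1},\dots,e_{j+d-1}$ and followers at its interior vertices.

Finally, make all leaders pairwise adjacent.

**Lemma 6.** *The edge lengths can be chosen, without changing any follower's bearings, so that the formation is admissible. Moreover, a vector $x$ that preserves all edges with a follower end satisfies*
$$x_{h'}=(I_d-2e_je_j^T)x_h+2e_je_j^Tx_o \tag{9}$$
*on each polygon edge, where $o$ is the leader attached to that edge. Conversely, hinge and leader values satisfying (9) extend uniquely to such a vector.*

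*Proof.* The vertices and edge midpoints of one lap are distinct points of $(\frac12\mathbb Z)^d$, and each apex is within $1/5$ of its midpoint. So the only coincidences among hinges and apexes are between corresponding points of different laps.

Perturb the polygon's edge lengths while keeping it closed. Each coincidence is a linear condition on these lengths. It is a proper condition, since we can lengthen a $+e_1$ edge on one arc between the two points and equally shorten one on the other arc. A small generic perturbation therefore separates all hinges and apexes. Generic positive tether lengths make the remaining points distinct and the leaders noncollinear.

A vector preserving the three edges of a triangle acts on it as a trivial motion. Thus $x_{h'}-x_h$ is a multiple of $e_j$, and it determines, with $x_h$, the motion of the apex. The $j$th coordinate of that motion is $e_j^T(x_h+x_{h'})/2$. The tether directions form a basis of $e_j^\perp$. So the tether requires only that this coordinate equal $e_j^Tx_o$, and its interior motion is then determined. This proves (9) and the converse.

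With the leaders fixed, one lap reflects every coordinate three times, so it multiplies the hinge displacement by $-1$. Since $N$ is odd, the only flex is zero. Lemma 1(c) gives admissibility. ∎

### C. Optimality of the Cascade

**Theorem 3 (Barrier With Communication).** *If a uniform law (1) with $q$ broadcast signals tracks degree $m$ on all admissible formations in $\mathbb R^d$, then*
$$(m+1)d\le2(d+q).$$
*In particular, for $q=kd$ the largest degree that a uniform law can track is exactly $2k+1$.*

*Proof.* We apply the law to the rings of Lemma 6.

*Step 1: the response of the ring.* Index the laps by $\nu\in\mathbb Z/N\mathbb Z$, and take vectors $b_\nu\in\mathbb R^d$. In lap $\nu$, displace the leader of the edge in direction $-e_j$ by $\frac12e_je_j^Tb_\nu$, for each $j$. Keep the other leaders fixed. By (9), the displacements $h_\nu$ of the first hinges of the laps must satisfy
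$$h_{\nu+1}=-h_\nu+b_\nu. \tag{10}$$
Since $N$ is odd, there is a unique solution. Let $x$ be its extension from Lemma 6.

For small $\epsilon$, the formation $\mathcal G(r+\epsilon x)$ is admissible, and every follower has the same bearings as in $\mathcal G(r)$. The two formations therefore have the same closed loop. Applying (2) to $r$ and to $r+\epsilon x$ and subtracting gives
$$G(s)x_\ell=x_f+O(s^{m+1}). \tag{11}$$
By linearity this also holds for complex $b_\nu$. If $b_\nu=z^\nu b$ with $z^N=1$, then (10) gives $h_\nu=z^\nu b/(1+z)$.

*Step 2: reduction to one lap.* Let $X_\nu$ collect the states and outputs of the followers in lap $\nu$, including its first hinge and excluding its final one. By uniformity, their matrices do not depend on $\nu$ or $N$. Substituting $X_\nu=z^\nu X$ into the Laplace transform of (1) gives
$$\mathcal T(s,z)X=Eb,\qquad\mathcal T(s,z)=\begin{bmatrix}sI-A&-B(z)\\-C&I-H(z)\end{bmatrix}.$$
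Here $E$ is constant, and the entries of $B(z)$ and $H(z)$ are linear combinations of $z^{-1},1,z$. The matrix $H(z)$ is nilpotent because all its blocks are strictly lower triangular. Hence $\Delta(s,z)=\det\mathcal T(s,z)$ is monic in $s$.

When $z^N=1$, the roots of $\Delta(\cdot,z)$ are closed-loop eigenvalues of the ring. In particular, $\Delta(0,1)\ne0$. Roots of unity of odd order are dense in the unit circle, so continuity of roots gives
$$\Delta(s,z)\ne0\qquad(\operatorname{Re}s>0,\ |z|=1). \tag{12}$$

*Step 3: tracking forces a zero of high order.* Let $Y$ select the position of the first hinge from $X$. By (11), at every root of unity of odd order,
$$I_d-(1+z)Y\mathcal T^{-1}E=O(s^{m+1}).$$
At these values of $z$, the determinant
$$\Pi(s,z)=\det\begin{bmatrix}\mathcal T&E\\(1+z)Y&I_d\end{bmatrix}=\Delta\cdot\det\big(I_d-(1+z)Y\mathcal T^{-1}E\big)$$
is therefore divisible by $s^{(m+1)d}$. Its coefficients are Laurent polynomials in $z$, so it is divisible by $s^{(m+1)d}$ for every $z\neq0$.

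Now $\Pi(s,-1)=\Delta(s,-1)$. By (12), Lemma 3 applies to $F(s,\theta)=\Delta(s,-e^{\mathrm i\theta})$. It shows that $\Delta(0,z)$ vanishes to order at least $(m+1)d$ at $z=-1$.

*Step 4: communication limits the number of zeros.* A lap reads the next lap only through the output of that lap's first hinge. Hence positive powers of $z$ occur in only $d+q$ columns of $\mathcal T$, and $\Delta$ contains no power above $z^{d+q}$.

Now assign that hinge to the preceding lap instead. This conjugates $\mathcal T$ by a diagonal matrix and leaves $\Delta$ unchanged. Negative powers of $z$ then occur only in the $d+q$ columns of the hinge's output. So $\Delta$ contains no power below $z^{-(d+q)}$.

Thus $z^{d+q}\Delta(0,z)$ is a nonzero polynomial of degree at most $2(d+q)$, with a zero of order at least $(m+1)d$. This proves the inequality. For $q=kd$, Theorem 2 attains it. ∎

Two comments on the scope of these bounds are in order. First, Theorem 1 uses exactly two leaders, whereas the rings in Theorem 3 have a number of leaders that grows with $N$. Second, both theorems remain true if each follower also receives the velocity, the acceleration, or finitely many higher derivatives of every leader adjacent to it. The corresponding matrices $B_{ij}$ and $E$ become polynomials in $s$, and the proofs are unchanged.

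## VI. Conclusion

Among local linear time-invariant laws of the form (1) that must work on every admissible formation, the PI law of [1] tracks the highest degree possible without communication. For uniform laws with $q$ broadcast signals, the best degree lies between $2\lfloor q/d\rfloor+1$ and $\lfloor2q/d\rfloor+1$. These numbers agree when the remainder of $q$ modulo $d$ is less than $d/2$. Otherwise they differ by one, and the exact value remains open. The bounds do not cover nonlinear or time-varying laws.
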